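# Universal Preconditioning for Deep Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlinear recurrent networks can be predicted online with regret independent of their hidden dimension. The networks have any fixed depth, arbitrary width, bounded states, adversarial inputs, and marginally stable transition matrices with eigenvalues in a compact set $K$. We prove that sublinear dimension-free regret is possible if and only if $K$ meets the unit circle in a *weak Dirichlet set*. Equivalently, mixtures of seasonal differences must be arbitrarily small on $K$. One algorithm, which knows nothing about the network and takes polylogarithmic time per round, succeeds in every learnable case. For real and nearly real spectra we also determine the minimax rate up to an absolute constant. At depth $L$ it is the inverse square root of the $L$-th function in the inverse Ackermann hierarchy $\log^*,\log^{**},\dots$

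## 1 Introduction

In sequence prediction, a learner sees inputs $u_1,u_2,\dots$ and forecasts each target $y_t$ before it is revealed. Preconditioning replaces the target by a convolution $\sum_i c_i y_{t-i}$ that is easier to forecast. The classical examples are the difference $y_t-y_{t-1}$ and the **seasonal difference** $y_t-y_{t-p}$ of Box and Jenkins [2].

Marsden and Hazan [14] explained why this helps for a linear dynamical system: the convolution evaluates a polynomial at the hidden transition matrix. Using Chebyshev polynomials, they obtained dimension-free regret for marginally stable systems whose eigenvalues have small argument. They asked for the general form of preconditioning that makes learning possible, and for the spectra that allow it. They also observed that preconditioning helps on data from nonlinear systems and deep recurrent networks, which their theory does not cover. This leads to our question:

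<p align="center"><i>Which spectra make a deep nonlinear recurrent network learnable regardless of its width, and which preconditioners learn it?</i></p>

We answer both parts for a class containing norm-bounded ReLU and tanh networks, leaky networks, and deep state space models.

### 1.1 Our results

**A characterization (Theorem 1).** Let $K$ be the set of allowed eigenvalues and let $E$ be its intersection with the unit circle. Dimension-free learning is possible if and only if every probability measure $\mu$ on $E$ satisfies
$$\inf_{p\ge1}\int|\zeta^p-1|^2\,d\mu(\zeta)=0. \tag{1}$$
Such sets $E$ are called weak Dirichlet sets in harmonic analysis [12]. Condition (1) holds exactly when preconditioners of the form
$$y_t-\sum_{p\ge1}w_p\,y_{t-p},\qquad w_p\ge0,\quad \sum_p w_p=1,$$
have polynomials that are arbitrarily small on $K$. The guarantee holds for arbitrary targets, so no noise model is needed.

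**The minimax rate (Theorem 2).** Suppose the eigenvalues have argument at most $\beta$. The optimal excess root-mean-square error at depth $L$ is
$$\Theta\Big(\lambda_L\big(\min\{T,1/\beta\}\big)^{-1/2}\Big),\qquad \lambda_1=\log^*,\quad\lambda_2=\log^{**},\ \dots$$
So the regime $\beta=1/\mathrm{polylog}(T)$ of [14] remains learnable at every depth, and no fixed $\beta>0$ is learnable. The rate is extremely slow, and the lower bound shows that no algorithm does better, even without noise.

**General polynomials (Theorem 3).** For one nonlinear layer with a linear readout, the polynomial preconditioners of the linear theory still work, for every $\beta<\pi$. Condition (1) becomes necessary when the state is passed through a further nonlinear map.

| Method | Nonlinear | Inputs | Hidden-dimension-free | Spectral condition |
|---|:-:|:-:|:-:|---|
| Spectral filtering [11] | × | ✓ | ✓ | real |
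| Chebyshev preconditioning [14] | × | ✓ | ✓ | $\beta\le1/\mathrm{polylog}(T)$ |
| Second-order preconditioning [15] | × | ✓ | ✓ | $\beta<\pi$ |
| Observation spectral filtering [7] | ✓ | × | given $Q_\star$ | on a linearization |
| This paper | ✓, any depth | ✓ | ✓ | (1), necessary and sufficient |

*Table 1: Prediction of marginally stable systems. The row for [7] describes its nonlinear theorem, in which $Q_\star$ is an observer condition number.*

### 1.2 Intuition for seasonal preconditioning

A Chebyshev filter works by cancellation among past states. A nonlinear readout destroys cancellation but preserves closeness. We therefore look for a lag $j$ with $x_t\approx x_{t-j}$.

Consider one layer with transition matrix $A$. Its state may remember the whole past. However, the residual $r_t=x_t-Ax_{t-1}$ is, on average, nearly determined by the recent inputs. Let $z_t$ be a weighted average of $x_t,Ax_{t-1},\dots,A^ax_{t-a}$, and write
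$$x_t=\underbrace{x_{t-j}}_{\aleph_0}+\underbrace{(x-z)_t-(x-z)_{t-j}}_{\aleph_1}+\underbrace{z_t-z_{t-j}}_{\aleph_2}.$$

- $\aleph_0$ is the preconditioning term. After the readout it is a past output.
- $\aleph_1$ involves only the last $a$ residuals before $t$ and before $t-j$. It is small when the recent inputs at these two times agree.
- $\aleph_2$ is about $(A^j-I)z_{t-j}$, provided that $z$ is nearly a free orbit of $A$. Condition (1) supplies lags that make it small.

The last two requirements compete. Inputs are forced to repeat only at lags exponential in $a$, and $z$ must remain a free orbit for that long. An energy argument finds a suitable $a$ within $1/\varepsilon^2$ attempts, each exponentially larger than the last. This gives $\log^*$. Each further layer iterates the whole search.

### 1.3 Related work

1. **Linear systems.** Spectral filtering [11] gave dimension-free regret for symmetric transition matrices, and [14] allowed small complex arguments. The follow-up [15] uses Faber polynomials to obtain squared loss $O(\delta^{-4}\log^2T)$ for $\beta=\pi-\delta$. Systems with few exceptional modes are treated in [18]. These results require linear dynamics and a linear readout.

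2. **Nonlinear systems.** The closest work is that of Dogariu, Brahmbhatt and Hazan [7]. They also assume bounded states, nonexpansive dynamics and a Lipschitz readout. Their nonlinear systems have no inputs, and their bound depends on $Q_\star$, which can grow with the dimension. Our necessity proof generalizes the permutation example used in [7, 14].

3. **Short memory.** Strictly contractive networks have fading memory and can be truncated [3, 16]. Our networks need not forget at all. Short contexts also suffice for hidden Markov models without mixing [17, 19], with bounds that depend on the size of the state space.

4. **Techniques.** Aggregating experts that match quantized contexts is a standard method of universal prediction [9, 10]. We add seasons and restarts. That common activations are firmly nonexpansive is used in [5]. Our energy argument is the Riesz–Birkhoff proof of the mean ergodic theorem, in a finitary form like those of [1, 13]. A similar relation between depth and the inverse Ackermann hierarchy is known for superconcentrators [8].

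## 2 Main Results

In round $t\le T$ the learner receives $u_t\in\mathbb R^d$, predicts $\hat y_t$, and observes $y_t$. Inputs and targets have Euclidean norm at most $1$ and are otherwise arbitrary. For a sequence $x$, write
$$\|x\|_T^2=\frac1T\sum_{t=1}^T\|x_t\|^2 .$$

Fix $\gamma\in(0,1]$ and $\kappa\ge1$. Let $K$ be a nonempty compact subset of the closed unit disk, symmetric about the real axis, and let $E=\{\zeta\in K:|\zeta|=1\}$.

**Definition.** A network of depth $L\ge1$ computes
$$x^0_t=u_t,\qquad x^\ell_t=F_\ell(x^\ell_{t-1},x^{\ell-1}_t)\quad(1\le \ell\le L),\qquad f_t=h(x^L_t),$$
with states in Euclidean spaces of arbitrary dimension. It is *admissible* on $u_{1:T}$ if $h$ is $1$-Lipschitz, all states (including the initial ones) have norm at most $1$, and each layer $F$ has a real *transition matrix* $A$ satisfying the following.

- **(A1)** $\|A\|\le1$, and $A$ is diagonalizable with eigenvalues in $K$ and eigenvector condition number at most $\kappa$.
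- **(A2)** For all $x,x'$ and $\|v\|\le1$, the vectors $\delta=x-x'$ and $\delta^+=F(x,v)-F(x',v)$ satisfy
$$\|\delta^+\|^2+\gamma\|\delta^+-A\delta\|^2\le\|\delta\|^2 .$$
- **(A3)** $\|F(x,v)-F(x,v')\|\le\|v-v'\|$ whenever $\|x\|,\|v\|,\|v'\|\le1$.

Condition (A2) says that any departure from the linear map $A$ dissipates energy. It requires no stability margin. The following layers satisfy (A2) and (A3).

- **Standard recurrent layers.** Take $F=\sigma(Ax+Bv+b)$ with $\|A\|,\|B\|\le1$, where $\sigma$ acts coordinatewise and is nondecreasing and $1$-Lipschitz. Here $\gamma=1$, since each coordinate of $\delta^+$ lies between $0$ and that of $A\delta$.
- **State space layers.** Take $F=Ax+g(v)$ with $\|A\|\le 1$ and $g$ any $1$-Lipschitz map. Here $\gamma=1$.
- **Leaky layers.** Take $F=(1-\theta)x+\theta G(x,v)$ with $0<\theta<1$ and $G$ $1$-Lipschitz in each argument. Here $A=I$ and $\gamma=1-\theta$.
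- **Selective layers.** Take $F=W(v)x+g(v)$ with $0\preceq W(v)\preceq I$, where the Lipschitz constants of $W$ and $g$ sum to at most $1$. Here $A=I$ and $\gamma=1$. The matrices $W(v)$ need not commute.

Following a layer by projection onto the unit ball preserves (A3), preserves (A2) with $\gamma/2$, and makes the state bound automatic.

We measure performance by
$$\mathrm{Reg}_T=\|\hat y-y\|_T-\inf_f\|f-y\|_T,$$
where $f$ ranges over the outputs of admissible networks of depth $L$ and all widths. A bound $\mathrm{Reg}_T\le\varepsilon$ implies cumulative squared-loss regret at most $4\varepsilon T$. Let $\mathcal R_T(K,L)$ be the infimum, over all possibly randomized algorithms, of $\sup_{u,y}\mathbb E\,\mathrm{Reg}_T$.

### 2.1 Seasonal preconditioning applied to deep networks

Let $k\ge2$ be a power of two and let $p\ge1$ be an integer. Put $M_k=(3kd)^{2dk}$. Starting at time $1$, cut time into *blocks* of length $k$ and *epochs* of length $kpM_k$. The $(k,p)$-*key* of a time $t$ consists of:

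- the index of its epoch;
- the residue $t\bmod kp$;
- the coordinatewise roundings $\lfloor kd\,u_s\rfloor$, for all $s\le t$ in the block of $t$.

> **Algorithm 1: Seasonal preconditioning**
>
> 1. Input: horizon $T\ge4$. Create an expert for each pair $(k,p)$ with $k,p\le\log_2T$.
> 2. In each round $t$, receive $u_t$ and perform steps 3–5.
> 3. Let $\hat y^{k,p}_t$ be the mean of $y_s$ over the times $s<t$ with the same $(k,p)$-key as $t$, or $0$ if there are none.
> 4. Predict the average of the $\hat y_t^{k,p}$, with weights proportional to $\exp\big(-\frac18\sum_{s<t}\|\hat y^{k,p}_s-y_s\|^2\big)$.
> 5. Observe $y_t$.

Once a key has been seen, an expert's error is an average of seasonal differences whose lags are selected by the inputs. Each round takes $O(\log^2T)$ dictionary operations. The algorithm does not use $K$, $L$, $\gamma$ or $\kappa$.

**Theorem 1.** *The following are equivalent.*

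*(a) For every depth $L$, Algorithm 1 satisfies $\sup_{u,y}\mathrm{Reg}_T\to0$ as $T\to\infty$.*

*(b) For some depth $L$, $\mathcal R_T(K,L)\to0$.*

*(c) Every probability measure on $E$ satisfies (1).*

*(d) For every $\varepsilon>0$ there is a probability vector $(w_1,\dots,w_P)$ such that*
$$\max_{\zeta\in K}\Big|\zeta^P-\sum_{p=1}^Pw_p\zeta^{P-p}\Big|\le\varepsilon .$$

*If these conditions fail, then $\mathcal R_T(K,L)\ge c(K)>0$ for all $T$ and $L$, even for noiseless targets.*

By Dirichlet's approximation theorem, (c) holds whenever $E$ is countable. This covers symmetric transition matrices and all leaky and selective layers. It also holds for some uncountable sets, such as $\{\exp(\pm2\pi i\sum_j\epsilon_j2^{-j^2}):\epsilon_j\in\{0,1\}\}$, where one takes $p=2^{j^2}$.

Condition (c) fails for sets of positive length, by the Riemann–Lebesgue lemma. It also fails for the middle-thirds Cantor set wrapped around the circle, whose natural measure has $|\hat\mu(p)|=\prod_{j\ge1}|\cos(2\pi p/3^j)|\le1/2$ for all $p\ge1$. Learnability therefore depends on the arithmetic of the spectrum.

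### 2.2 The minimax rate

Define
$$\mathrm{Ack}_0(n)=2^n,\qquad \mathrm{Ack}_\ell(0)=1,\qquad \mathrm{Ack}_\ell(n+1)=\mathrm{Ack}_{\ell-1}(\mathrm{Ack}_\ell(n))\quad(\ell\ge1),$$
and let $\lambda_\ell(\tau)=\min\{n:\mathrm{Ack}_\ell(n)\ge\tau\}$. As in [14], let $\mathbb C_\beta=\{re^{i\theta}:0\le r\le1,\ |\theta|\le\beta\}$.

**Theorem 2.** *Let $\beta\ge0$ and suppose that*
$$\{e^{i\theta}:|\theta|\le\beta\}\subseteq K\subseteq\mathbb C_\beta\cup(-\mathbb C_\beta).$$
*Put $\tau=\min\{T,1/\beta\}$, with $1/0=\infty$. There is a threshold $\tau_0=\tau_0(d,L,\gamma,\kappa)$ such that for $\tau\ge\tau_0$,*
$$\frac1{12\sqrt{\lambda_L(\tau)}}\ \le\ \mathcal R_T(K,L)\ \le\ \frac{20}{\sqrt{\lambda_L(\tau)}} .$$
*Algorithm 1 attains the upper bound. The lower bound holds for noiseless targets, scalar inputs, and state space layers with orthogonal transition matrices.*

The case $\beta=0$ includes $K=[-1,1]$ and $K=\{1\}$.

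### 2.3 Polynomial preconditioning applied to one nonlinear layer

Let $q(\zeta)=\sum_{i=0}^nc_i\zeta^{n-i}$ be a real polynomial with $c_0=1$ and $n\ge1$. Following [14], form the targets $\tilde y_t=\sum_ic_iy_{t-i}$, with $y_s=0$ for $s\le0$. Run Algorithm 1 on $\tilde y/\|c\|_1$, multiply its prediction by $\|c\|_1$, and subtract $\sum_{i\ge1}c_iy_{t-i}$.

**Theorem 3.** *Suppose $y_t=Cx^1_t$ for an admissible one-layer network, with $\|C\|\le1$. For every power of two $k\ge2$ with $kM_k\le T$, this predictor satisfies*
$$\|\hat y-y\|_T\le\kappa\max_K|q|+\frac{12\,n^{3/2}\|c\|_1}{\sqrt{\gamma k}} .$$
*In particular, if $K=\mathbb C_\beta$ for a fixed $\beta<\pi$, a suitable $q$ gives error $(\log T)^{-\Omega(1)}$.*

A memoryless layer $F(x,v)=h(v)$ satisfies (A2) with any contraction $A$. So the lower bounds of Theorems 1 and 2 also hold with a linear readout, at the cost of one more layer. Consequently Theorem 3 cannot be extended to depth two.

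## 3 Proof Overview

This section states the lemmas. Their proofs, and those of the theorems, are in the appendices.

### 3.1 The state is nearly a function of the key

A $(k,p)$-*cell* is the set of all times in $\{1,\dots,T\}$ with a given $(k,p)$-key. Let $\mathrm{dist}_{k,p}(x)$ be the $\|\cdot\|_T$-distance from $x$ to the sequences that are constant on cells. This is a seminorm, and the distance is attained by the cell means. Applying a $1$-Lipschitz map to every term does not increase it.

**Lemma 4.** *If $p\le\log_2T$ and $kpM_k\le T$, then Algorithm 1 satisfies*
$$\|\hat y-y\|_T\le\mathrm{dist}_{k,p}(y)+3/\sqrt k .$$
*Hence $\|\hat y-y\|_T-\|f-y\|_T\le\mathrm{dist}_{k,p}(x^L)+3/\sqrt k$ for every admissible network.*

Now fix one layer, with states $x$, incoming sequence $v$ and transition matrix $A$. Let $D$ be the delay on sequences indexed by $1,\dots,T$, so that $(Dx)_1=0$ and $(Dx)_t=x_{t-1}$ for $t\ge2$. Matrices act termwise. Put
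$$S=AD,\qquad r=x-Sx .$$
The operators $A$ and $D$ commute, and both are contractions for $\|\cdot\|_T$.

**Lemma 5 (residuals forget).** *If $b$ divides $k$ and $k\le T$, then*
$$\mathrm{dist}_{k,p}(r)\le\frac3{\sqrt\gamma}\Big(\frac1{\sqrt b}+\sqrt b\;\mathrm{dist}_{k,p}(v)\Big).$$

The spectrum enters through the following notion. A *certificate at scale $k$* is an integer $m\ge0$ together with a probability vector $(w_1,\dots,w_P)$ such that
$$\max_{\zeta\in K}\Big|\zeta^m\Big(1-\sum_pw_p\zeta^{ikp}\Big)\Big|\le\frac1k\qquad\text{for all integers }1\le i\le M_k. \tag{2}$$
Its *length* is $k(m+kPM_k)$. Given a certificate, define the seminorm
$$\mathcal E_k(x)=\Big(\sum_pw_p\,\mathrm{dist}_{k,p}(x)^2\Big)^{1/2}.$$
Define also the *energy* of the layer,
$$\psi(a)=\min\big\{\|z\|_T^2:\ z\in\mathrm{conv}(x,Sx,\dots,S^ax)\big\}.$$
It is nonincreasing in $a$ and takes values in $[0,1]$.

**Lemma 6 (one layer).** *Take a certificate at scale $k$ of length at most $N$, where $N\le T$ is an integer. If $a\ge2$ is a power of two with $a^8\le k$, then*
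$$\mathcal E_k(x)\le4\sqrt{\psi(a)-\psi(N)}+9\sqrt{\kappa/\gamma}\,\Big(\frac1a+a^3\mathcal E_k(v)\Big).$$

It remains to find one scale that works for all layers. Let $N(\cdot)$ map powers of two to powers of two, with $N(k)\ge k$. Define $\Phi_0=N$, and for $\ell\ge1$ define
$$\Phi_\ell(n)=a_n,\qquad\text{where } a_0=n\text{ and } a_{j+1}=\Phi_{\ell-1}(a_j^8). \tag{3}$$

**Lemma 7 (a good scale).** *Let $\tau\le T$. Suppose that a certificate of length at most $N(k)$ is fixed for every scale $k$ with $N(k)\le\tau$. Let $0\le\ell\le L$, and let $n\ge3000\kappa/\gamma$ be a power of two with $\Phi_\ell(n)\le\tau$. Then for every admissible network there is a scale $k\ge n$ with*
$$N(k)\le\Phi_\ell(n)\qquad\text{and}\qquad\mathcal E_k(x^\ell)\le5/\sqrt n .$$

### 3.2 Networks whose states do not return

Both lower bounds rest on the same observation.

**Lemma 8.** *Suppose that, on some input sequence, an admissible network has states $x^L_1,\dots,x^L_T$ at pairwise distance at least $2s$, where $s\le 1$. Then $\mathcal R_T(K,L)\ge s$, even for noiseless targets.*

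If (1) fails, a rotation provides such states. For Theorem 2 we build them from *integrators*, meaning layers $F(x,v)=x+g(v)$ with $g$ $1$-Lipschitz. These have $A=I$. An integrator can accumulate a faint signal from the layer below into a large, slow one. This gains one level of the Ackermann hierarchy per layer.

**Lemma 9 (clocks).** *For each $\ell\ge1$ there is $\bar\alpha_\ell\in(0,1/2]$ with the following property. Let $J\ge1$, and let $\bar\alpha_\ell\ge\alpha_0\ge\dots\ge\alpha_J>0$ satisfy $\sum_j\alpha_j^2\le1/2$. Then there are inputs $u_t\in[0,1]$ and a stack of $\ell$ integrators, with all states in the unit ball, such that for $1\le j\le J$ and $s,t\ge1$,*
$$t\not\equiv s\pmod{\mathrm{Ack}_\ell(j)}\quad\Longrightarrow\quad\|x^\ell_t-x^\ell_s\|\ge\alpha_j/2 .$$

## 4 Discussion

For linear systems, any monic polynomial that is small on the spectrum can serve as a preconditioner. For deep nonlinear systems, learnability is decided by the much smaller family of averaged seasonal differences. Width then has no effect on the rate, while each layer costs one level of the inverse Ackermann hierarchy.

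The upper bounds use diagonalizability only through the inequality $\|q(A)\|\le\kappa\max_K|q|$ for polynomials $q$. By the Crouzeix–Palencia theorem [6], this holds with $\kappa=1+\sqrt2$ whenever the numerical range of $A$ lies in $K$. Such contractions are therefore covered with no eigenvector condition number.

The results have limits. We assume $\|A\|\le1$ and bounded states, which [14] does not. Some state bound is necessary, since a Lipschitz readout of $x_t=t$ can produce any sequence in $[-\frac12,\frac12]$. Gates that depend on the layer's own state, as in an LSTM, need not satisfy (A2). The threshold $\tau_0$ is astronomically large, so Theorem 2 describes what is possible in principle and says little at practical horizons. Its lower bound uses general Lipschitz maps between layers and in the readout. It would be interesting to know how much smoothness restores polynomial rates, and how condition (1) then changes.

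## A Proofs of the Approximation Lemmas

We write $\mathrm{dist}$ for $\mathrm{dist}_{k,p}$ and $M$ for $M_k$. Epochs are unions of blocks, so the definition of the key gives the following.

**Prefix property.** If $t$ and $s$ share a cell, they have the same position in their blocks. Moreover, $t-i$ and $s-i$ share a cell whenever $i\ge0$ and $t-i$ lies in the block of $t$.

As a consequence, if $k\le T$ and $\|r_t\|\le2$ for all $t$, then
$$\mathrm{dist}(D^ir)\le\mathrm{dist}(r)+3\sqrt{i/k}. \tag{4}$$
To see this, let $\bar r$ be the cell means of $r$. Approximate $(D^ir)_t$ by $0$ in the first $i$ positions of each block, and by $\bar r_{t-i}$ elsewhere. This sequence is constant on cells. There are at most $i\lceil T/k\rceil\le2iT/k$ times of the first kind, so the mean squared error is at most $\mathrm{dist}(r)^2+8i/k$.

### A.1 Proof of Lemma 4

A rounded input takes at most $(2kd+1)^d\le(3kd)^d$ values. Since $T\ge kpM$, the number of cells is at most
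$$\frac{2T}{kpM}\cdot kp\cdot(3kd)^{dk}=\frac{2T}{(3kd)^{dk}}\le\frac T{k^2}.$$

Let $y_{(1)},\dots,y_{(n)}$ be the targets in one cell. Let $\bar y_i$ be the mean of the first $i$ of them, with $\bar y_0=0$. The recursion for the sample variance gives
$$\sum_i\|y_{(i)}-\bar y_n\|^2=\sum_i\Big(1-\frac1i\Big)\|y_{(i)}-\bar y_{i-1}\|^2 .$$
So the expert's loss on this cell exceeds that of the best constant by at most $\sum_{i\le n}4/i\le8\sqrt n$. By Cauchy–Schwarz over the cells, its total loss is at most $T\,\mathrm{dist}(y)^2+8T/k$.

This expert is in the pool, because $2^k\le M\le T$. For an $\eta$-exp-concave loss, exponential weights with rate $\eta$ has regret at most $\eta^{-1}\ln(\text{number of experts})$ [4, Section 3.3]. Squared loss on the unit ball is $\frac18$-exp-concave. Aggregation therefore adds at most $16\ln\log_2T$. This is at most $T/\log_2T\le T/k$, since $T\ge kM\ge2592$. Thus $\|\hat y-y\|_T^2\le\mathrm{dist}(y)^2+9/k$, which gives the first claim.

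The second follows from $\mathrm{dist}(y)\le\|y-f\|_T+\mathrm{dist}(f)$ and $\mathrm{dist}(f)\le\mathrm{dist}(x^L)$. ∎

### A.2 Proof of Lemma 5

Let $\bar v$ be the cell means of $v$, and put $\epsilon_t=\|v_t-\bar v_t\|$. Then $\|\bar v_t\|\le1$ and $\|\epsilon\|_T=\mathrm{dist}(v)$.

Cut the blocks into intervals of length $b$, truncating the last interval at $T$. On the interval starting at $t_0+1$, run a fresh copy of the layer from the zero state:
$$\bar x_{t_0}=0,\qquad \bar x_t=F(\bar x_{t-1},\bar v_t),\qquad \tilde r_t=\bar x_t-A\bar x_{t-1}.$$
The vector $\tilde r_t$ depends only on $\bar v_{t_0+1},\dots,\bar v_t$. By the prefix property, $\tilde r$ is constant on cells.

Within the interval, define
$$\delta_t=x_t-\bar x_t,\qquad \delta^+_t=F(x_{t-1},\bar v_t)-F(\bar x_{t-1},\bar v_t),\qquad\rho_t=\delta_t^+-A\delta_{t-1}.$$
By (A3), $\|\delta_t-\delta^+_t\|\le\epsilon_t$. By (A2), $\|\delta^+_t\|^2+\gamma\|\rho_t\|^2\le\|\delta_{t-1}\|^2$. The triangle inequality then shows that
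$$\Lambda_t=\Big(\|\delta_t\|^2+\gamma\sum_{t_0<s\le t}\|\rho_s\|^2\Big)^{1/2}$$
satisfies $\Lambda_t\le\Lambda_{t-1}+\epsilon_t$. Also $\Lambda_{t_0}=\|x_{t_0}\|\le1$. With sums taken over the interval,
$$\gamma\sum_t\|\rho_t\|^2\le\Big(1+\sum_t\epsilon_t\Big)^2\le2+2b\sum_t\epsilon_t^2 .$$
There are at most $2T/b$ intervals, so $\gamma\|\rho\|_T^2\le4/b+2b\,\mathrm{dist}(v)^2$.

For every $t$ we have
$$x_t-Ax_{t-1}-\tilde r_t=\rho_t+(\delta_t-\delta_t^+).$$
Moreover $r_t=x_t-Ax_{t-1}$ except at $t=1$, where the two differ by at most $1$ in norm. Hence
$$\mathrm{dist}(r)\le\|\rho\|_T+\mathrm{dist}(v)+T^{-1/2}\le\frac3{\sqrt\gamma}\Big(\frac1{\sqrt b}+\sqrt b\,\mathrm{dist}(v)\Big).\qquad∎$$

### A.3 Proof of Lemma 6

Let $z=\sum_{j=0}^a\theta_jS^jx$ be a convex combination attaining $\psi(a)$. Note that $\|z_t\|\le1$ for all $t$. We bound $\mathcal E_k(x-z)$ and $\mathcal E_k(z)$ separately.

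**Step 1: $x-z$ is nearly constant on cells.** By telescoping,
$$x-z=\sum_{i=0}^{a-1}\Big(\sum_{j>i}\theta_j\Big)A^iD^ir .$$
By (4) and $k\ge a^8$, we get $\mathrm{dist}(x-z)\le a\,\mathrm{dist}(r)+3/a$. Apply Lemma 5 with $b=a^4$, and then Minkowski's inequality over $p$:
$$\mathcal E_k(x-z)\le\frac3{\sqrt\gamma}\Big(\frac1a+a^3\mathcal E_k(v)\Big)+\frac3a. \tag{5}$$

**Step 2: $z$ is nearly a free orbit.** Put $\Delta=\psi(a)-\psi(N)$. For $0\le j\le N-a$, the midpoint of $z$ and $S^jz$ lies in $\mathrm{conv}(x,\dots,S^Nx)$. The parallelogram law gives
$$\|z-S^jz\|_T^2=2\|z\|_T^2+2\|S^jz\|_T^2-4\Big\|\frac{z+S^jz}2\Big\|_T^2\le4\Delta. \tag{6}$$

**Step 3: $z$ is nearly periodic.** Let $\xi=S^mz$, and let $j=ikp$ with $1\le i\le M$ and $p\le P$. Then $a+m+j\le k+(m+kPM)\le N$. We have the identity
$$z-D^jz=(z-S^{m+j}z)+D^j(A^j-I)\xi+D^j(S^mz-z).$$
By (6),
$$\|z-D^jz\|_T\le4\sqrt\Delta+\|(A^j-I)\xi\|_T. \tag{7}$$

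Since $A^j$ is a contraction, $\|(A^j-I)\xi\|_T^2\le2\langle(I-A^j)\xi,\xi\rangle_T$. The right side is linear in $A^j$, so we can average it over $p$ with the nonnegative weights $w_p$. Let $q_i$ be the polynomial in (2). By (A1), $\|q_i(A)\|\le\kappa/k$. As $\xi=A^mD^mz$,
$$\sum_pw_p\|(A^{ikp}-I)\xi\|_T^2\le2\langle q_i(A)D^mz,\xi\rangle_T\le\frac{2\kappa}k. \tag{8}$$

**Step 4: $z$ is nearly constant on cells.** In a complete epoch, each residue class modulo $kp$ contains $M$ times. Approximate $z$ on the class by its mean. The total squared error on the class equals $1/M$ times the sum of $\|z_t-z_s\|^2$ over its unordered pairs. On the incomplete final epoch, approximate $z$ by $0$. This approximation is constant on cells, so
$$\mathrm{dist}_{k,p}(z)^2\le\frac1M\sum_{i=1}^M\|z-D^{ikp}z\|_T^2+\frac{kpM}T .$$
The last term is at most $1/k$, because $k^2PM\le N\le T$. By (7), (8) and Minkowski's inequality over $(i,p)$,
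$$\mathcal E_k(z)\le4\sqrt\Delta+\frac{\sqrt{2\kappa}+1}{\sqrt k}.$$
Add this to (5). The lemma follows from $\sqrt k\ge a$ and $3+3+\sqrt2+1<9$. ∎

### A.4 Proof of Lemma 7

Each $\Phi_\ell$ maps powers of two to powers of two and satisfies $\Phi_\ell(n)\ge n$. We induct on $\ell$.

For $\ell=0$, take $k=n$. Inputs in a common cell are within $1/k$ of each other, so $\mathcal E_k(u)\le1/k$.

For $\ell\ge1$, let $\psi$ be the energy of layer $\ell$, and let $a_0\le\dots\le a_n\le\tau$ be the sequence in (3). Since $\psi$ is nonincreasing with values in $[0,1]$, some $j<n$ has
$$\psi(a_j)-\psi(a_{j+1})\le1/n.$$
Put $a=a_j\ge n$. Apply the induction hypothesis with $a^8$ in place of $n$. It gives a scale $k\ge a^8$ with
$$N(k)\le a_{j+1}\le\Phi_\ell(n)\qquad\text{and}\qquad\mathcal E_k(x^{\ell-1})\le5/a^4 .$$
Lemma 6 with $N=N(k)$ now yields
$$\mathcal E_k(x^\ell)\le\frac4{\sqrt n}+\frac{54\sqrt{\kappa/\gamma}}{n}\le\frac5{\sqrt n}.\qquad∎$$

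## B Proofs of the Separation Lemmas

We use Kirszbraun's theorem: a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to a $1$-Lipschitz map on the whole space.

### B.1 Proof of Lemma 8

Let $y_t=\pm s\,e_1$ with independent uniform signs. The map $x_t^L\mapsto y_t$ is $1$-Lipschitz, so it extends to a readout $h$. Hence some admissible network has zero error.

The sign of $y_t$ is independent of $\hat y_t$, so $\mathbb E\|\hat y_t-y_t\|\ge s$ by the triangle inequality. Therefore
$$\mathbb E\|\hat y-y\|_T\ge\frac1T\sum_t\mathbb E\|\hat y_t-y_t\|\ge s.$$
Some fixed choice of signs forces at least this expected error. ∎

### B.2 Proof of Lemma 9

We first describe a trajectory, and then show that integrators can generate it.

**The trajectory.** Let $2\le P_0<P_1<\dots<P_J$ be powers of two. The state $x_t$ is a concatenation of levels $0,\dots,J$. Level $0$ is the scaled basis vector $\alpha_0e_{t\bmod P_0}$.

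Level $j\ge1$ uses *codewords* $c_q$, indexed by $q$ modulo $P_j/P_{j-1}$. They have norm at most $\alpha_j$ and pairwise distance at least $\alpha_j/2$. The level consists of two registers, which both hold $c_{q-1}$ at time $qP_{j-1}$. During the next $P_{j-1}/2$ steps, the first register travels to $c_q$ while the second rests. During the following $P_{j-1}/2$ steps, the second travels to $c_q$ while the first rests. The paths, specified below, stay in the ball of radius $\alpha_j$ and give the level period $P_j$. In particular, $\|x_t\|^2\le2\sum_j\alpha_j^2\le1$.

Suppose $P_j\nmid t-s$, and let $i\le j$ be the least index with $P_i\nmid t-s$. If $i=0$, level $0$ separates $x_t$ and $x_s$ by $\sqrt2\alpha_0$. If $i\ge1$, then $t\equiv s\pmod{P_{i-1}}$. So one register of level $i$ is resting at both times, and it holds different codewords at the two times. In both cases,
$$\|x_t-x_s\|\ge\alpha_i/2\ge\alpha_j/2 .$$
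It therefore suffices to realize this trajectory with each $P_j$ a multiple of $\mathrm{Ack}_\ell(j)$.

**The first layer.** Let $s_j=\mathrm{Ack}_1(j+4)$, so that $s_0=2^{16}$ and $s_j=2^{s_{j-1}}$. Put $P_j=s_j^5$ and $\bar\alpha_1=1/(5P_0)$. For $j\ge1$ put $n_j=40s_{j-1}$.

The Gilbert–Varshamov bound gives at least $2^{n/8}$ points of $\{0,1\}^n$ at pairwise Hamming distance at least $n/4$. For $n=n_j$ this is $P_j$ points. Scale them by $\alpha_j/\sqrt{n_j}$ and take the codewords from among them.

A register travels by changing one coordinate at a time, in *moves* $\pm\alpha_jn_j^{-5/2}e_i$. A trip takes at most $n_j^3$ moves and stays in the scaled cube. Level $j$ moves only at times $t\equiv2^{j-1}\pmod{2^j}$, using the earliest such times in its trip. Thus at most one level $j\ge1$ moves at any time. Since $s_{j-1}\ge2^{15+j}$, the number of times available for a trip is
$$s_{j-1}^5/2^{j+1}\ge40^3s_{j-1}^3=n_j^3 .$$

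Every increment $x_t-x_{t-1}$ is therefore one of the $P_0$ increments of level $0$, plus at most one move. The norms of all possible moves sum to
$$\sum_{j\ge1}4n_j\cdot\alpha_jn_j^{-5/2}\le\alpha_0 .$$
Starting from one increment of level $0$, a closed tour of length at most $2\alpha_0$ visits all its translates by moves. Passing to the next increment of level $0$ costs at most $3\alpha_0$. So all increments lie on a curve of length at most $5P_0\alpha_0\le1$.

Parametrize this curve by a $1$-Lipschitz map $g$ on $[0,1]$, and extend $g$ to $\mathbb R^d$, viewing $[0,1]$ as part of the first axis. Choose $u_t$ with $g(u_t)=x_t-x_{t-1}$. The integrator $x+g(u)$, started at $x_0$, generates the trajectory.

**Higher layers.** Let $\ell\ge2$ and $\bar\alpha_\ell=\bar\alpha_{\ell-1}/48$. Put $P_j=\mathrm{Ack}_\ell(j+1)$ for $j\ge-1$. Then $P_{-1}=1$, $P_0=2$, and $P_j=\mathrm{Ack}_{\ell-1}(P_{j-1})$.

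Use the codewords $\alpha_je_q$ and straight paths at constant speed. The increments of level $j\ge0$ then have norm at most $3\alpha_0/P_{j-1}$. Write $\dot x_t=x_t-x_{t-1}$. If $j$ is the least index with $P_j\nmid t-s$, the levels below $j$ have equal increments at $t$ and $s$. Hence
$$\|\dot x_t-\dot x_s\|\le\sum_{i\ge j}\frac{6\alpha_0}{P_{i-1}}\le\frac{12\alpha_0}{P_{j-1}}\le\frac{\bar\alpha_{\ell-1}}{4P_{j-1}} .$$
If there is no such index, then $\dot x_t=\dot x_s$.

Apply the lemma at depth $\ell-1$ with the amplitudes $\bar\alpha_{\ell-1}/(i+1)$ for $0\le i\le P_{J-1}$. Their squares sum to at most $\pi^2/24<1/2$. Call the resulting top states $v_t$. Since $\mathrm{Ack}_{\ell-1}(P_{j-1})=P_j$ does not divide $t-s$,
$$\|v_t-v_s\|\ge\frac{\bar\alpha_{\ell-1}}{2(P_{j-1}+1)}\ge\frac{\bar\alpha_{\ell-1}}{4P_{j-1}}\ge\|\dot x_t-\dot x_s\| .$$
So the map $v_t\mapsto\dot x_t$ is well defined and $1$-Lipschitz. Extend it to a map $g$ by Kirszbraun's theorem. The integrator $x+g(v)$, started at $x_0$, is the required $\ell$-th layer. ∎

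### B.3 Rotations

Let $\mu$ be a probability measure on $E$ and let $\varepsilon>0$. There are an orthogonal matrix $R$ with eigenvalues in $K$ and a unit vector $\xi$ such that
$$\|R^t\xi-R^s\xi\|^2\ge\int|\zeta^{t-s}-1|^2d\mu-\varepsilon\qquad(1\le s<t\le T). \tag{9}$$

Indeed, choose a finitely supported probability measure on $E$, with masses $\mu_i$ at points $\zeta_i$, that approximates these finitely many integrals within $\varepsilon$. Let $R$ be the direct sum of the plane rotations by $\arg\zeta_i$. Give $\xi$ a component of norm $\sqrt{\mu_i}$ in the $i$-th plane. The left side of (9) then equals $\sum_i\mu_i|\zeta_i^{t-s}-1|^2$. The eigenvalues $\zeta_i,\bar\zeta_i$ lie in $K$ by symmetry.

## C Proof of Theorem 1

We use one observation twice. If a polynomial satisfies $|q|<\varepsilon$ on $E$, then $|\zeta^mq(\zeta)|\le\varepsilon$ on $K$ for all large $m$. This holds because $\{\zeta\in K:|q(\zeta)|\ge\varepsilon\}$ is a compact subset of the open disk.

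**(a) implies (b).** This is immediate, since $\mathcal R_T\ge0$.

**(b) implies (c).** Suppose some $\mu$ satisfies $\int|\zeta^p-1|^2d\mu\ge\sigma^2>0$ for all $p\ge1$. By (9), for every $T$ there is a layer $F(x,v)=Rx$ whose states have unit norm and pairwise distance at least $\sigma/2$. Use it as the top layer, above layers that stay at zero. Lemma 8 gives $\mathcal R_T(K,L)\ge\sigma/4$ for all $T$ and $L$. This also proves the last assertion of the theorem.

**(c) implies (d).** If $E$ is empty, apply the observation to $\zeta-1$. Otherwise, let $\mathcal C\subset C(E;\mathbb R)$ be the convex hull of the functions $|\zeta^p-1|^2$ for $p\ge1$. Let $\mathcal O$ be the open convex set of functions with maximum less than $\varepsilon^2$.

Suppose $\mathcal C$ and $\mathcal O$ are disjoint. The Hahn–Banach and Riesz representation theorems give a nonzero signed measure $\mu$ on $E$ with
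$$\sup_{\phi\in\mathcal O}\int\phi\,d\mu\le\inf_{\phi\in\mathcal C}\int\phi\,d\mu .$$
Since $\mathcal O$ contains every nonpositive function, $\mu$ is positive. After normalizing $\mu$ to have mass one, the left side equals $\varepsilon^2$. This contradicts (1).

So some probability vector has $\sum_{p\le P}w_p|\zeta^p-1|^2<\varepsilon^2$ on $E$. By Cauchy–Schwarz, $|\zeta^P-\sum_pw_p\zeta^{P-p}|<\varepsilon$ on $E$. Multiplying by $\zeta^m$ amounts to padding $w$ with zeros, so the observation gives (d).

**(d) implies (a).** Fix a scale $k$ and take $w$ from (d). On $E$,
$$\sum_pw_p|\zeta^p-1|^2=2\,\mathrm{Re}\Big(1-\sum_pw_p\zeta^{-p}\Big)\le2\varepsilon .$$
Since $|\zeta^{ikp}-1|\le ik|\zeta^p-1|$, it follows that on $E$,
$$\Big|1-\sum_pw_p\zeta^{ikp}\Big|\le kM_k\sqrt{2\varepsilon}\qquad(1\le i\le M_k).$$
For small $\varepsilon$ this is less than $1/k$. The observation then gives (2) for large $m$. So certificates exist at every scale.

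Fix one certificate for each $k$, and let $N(k)$ be a power of two at least its length. The functions $N$ and $\Phi_L$ do not depend on the network or the data.

Let $n\ge3000\kappa/\gamma$ be a power of two and let $T\ge2^{\Phi_L(n)}$. For any admissible network, Lemma 7 with $\tau=T$ gives $k\ge n$ with $\mathcal E_k(x^L)\le5/\sqrt n$. Hence some $p\le P$ has $\mathrm{dist}_{k,p}(x^L)\le5/\sqrt n$. Also $kpM_k\le N(k)\le\log_2T$, so Lemma 4 applies. We conclude that $\mathrm{Reg}_T\le8/\sqrt n$ for all inputs and targets. Since $n$ can be arbitrarily large, (a) follows. ∎

## D Proof of Theorem 2

**Upper bound.** Let $N(k)$ be the least power of two that is at least $3k^3M_k$. Suppose $N(k)\le\tau$. We claim that $P=1$, $w_1=1$ and $m=2k^2M_k$ form a certificate. Its length is at most $N(k)$.

Write $\zeta\in K$ as $\pm\varrho e^{i\theta}$ with $0\le\varrho\le1$ and $|\theta|\le\beta$. Each exponent $j\in\{k,2k,\dots,M_kk\}$ in (2) is even. Using $\beta\le1/N(k)$,
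$$|\zeta^m(1-\zeta^j)|\le j\varrho^m(1-\varrho)+j\beta\le\frac jm+j\beta\le\frac1k .$$
This proves the claim.

Choose $n_1=n_1(d)\ge128$ such that $N(n)\le2^{n^2}$ for all powers of two $n\ge n_1$. We show by induction that, for such $n$,
$$\Phi_\ell(n)\le\mathrm{Ack}_\ell(3n)\qquad(\ell\ge1). \tag{10}$$
We may assume $\Phi_{\ell-1}(n)\le\mathrm{Ack}_{\ell-1}(n^2)$. For $\ell=1$ this is the choice of $n_1$, and for $\ell>1$ it follows from (10) at depth $\ell-1$.

For $a\ge128$ we have $a^{16}\le2^a\le\mathrm{Ack}_{\ell-1}(a)$. So the sequence in (3) satisfies
$$a_{j+1}\le\mathrm{Ack}_{\ell-1}(a_j^{16})\le\mathrm{Ack}_{\ell-1}(\mathrm{Ack}_{\ell-1}(a_j)).$$
Since $a_0\le\mathrm{Ack}_\ell(n)$, we get $a_j\le\mathrm{Ack}_\ell(n+2j)$. Taking $j=n$ proves (10).

Let $n$ be the largest power of two with $3n<\lambda_L(\tau)$, so that $n\ge\lambda_L(\tau)/6$. If $\tau_0$ is large enough, then $n\ge\max\{n_1,3000\kappa/\gamma\}$, and (10) gives $\Phi_L(n)<\tau$. Lemma 7 and Lemma 4 with $p=1$ yield
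$$\mathrm{Reg}_T\le\frac8{\sqrt n}\le\frac{20}{\sqrt{\lambda_L(\tau)}} .$$

**Lower bound.** Let $J=\lambda_L(\tau)$, and set $\alpha_j=(2J+2)^{-1/2}$ for $0\le j\le J$. If $\tau_0$ is large enough, these amplitudes are at most $\bar\alpha_L$. Lemma 9 gives a stack of $L$ integrators, which is admissible because $1\in K$. Since $\mathrm{Ack}_L(J)\ge\tau$, it satisfies
$$\|x^L_t-x^L_s\|\ge\frac1{4\sqrt J}\qquad\text{whenever }0<|t-s|<\tau .$$
If $\tau=T$, Lemma 8 finishes the proof.

Otherwise $\tau=1/\beta$. Let $\mu$ be uniform on the arc $\{e^{i\theta}:|\theta|\le\beta\}$. For integers $j\ge1/\beta$,
$$\int|\zeta^j-1|^2d\mu=2\Big(1-\frac{\sin j\beta}{j\beta}\Big)\ge2(1-\sin1)>\frac14 .$$
By (9), there are $R$ and $\xi$ with $\|R^t\xi-R^s\xi\|\ge1/2$ for all $s,t\in\{1,\dots,T\}$ with $|t-s|\ge\tau$.

Replace the top state by $(x^L_t,R^t\xi)/\sqrt2$. This is a state space layer with orthogonal transition matrix $I\oplus R$, and its states lie in the unit ball. All $T$ states are now at pairwise distance at least $1/(4\sqrt{2J})$. Lemma 8 gives
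$$\mathcal R_T(K,L)\ge\frac1{8\sqrt{2J}}\ge\frac1{12\sqrt J}.\qquad∎$$

## E Proof of Theorem 3

Telescoping gives $x=S^{n-i}x+\sum_{0\le j<n-i}S^jr$. Apply $c_iD^i$ and sum over $i$:
$$\sum_{i=0}^nc_iD^ix=q(A)D^nx+\sum_{i=0}^n\ \sum_{0\le j<n-i}c_iA^jD^{i+j}r .$$
This is the preconditioning identity of [14], with the residual in place of the input.

Take $p=1$. Since $\mathrm{dist}(u)\le1/k$, Lemma 5 with $b=k$ gives $\mathrm{dist}(r)\le6/\sqrt{\gamma k}$. Apply $C$ to the identity, and use (A1) and (4):
$$\mathrm{dist}(\tilde y)\le\kappa\max_K|q|+n\|c\|_1\Big(\frac6{\sqrt{\gamma k}}+3\sqrt{\frac nk}\Big).$$
By Lemma 4, the prediction error is at most $\mathrm{dist}(\tilde y)+3\|c\|_1/\sqrt k$. This proves the stated bound.

For each $\beta<\pi$ there is a real monic polynomial $q_0$ with $\max_{\mathbb C_\beta}|q_0|<1$, for example a sector Faber polynomial of large degree [15]. Take the largest allowed $k$, which is of order $\log T/\log\log T$ for fixed $d$. Let $q=q_0^j$ with $j=\lceil\eta\log k\rceil$. The coefficient $\ell_1$ norm is submultiplicative. So for a small enough constant $\eta=\eta(q_0)>0$, both terms in the bound are $k^{-\Omega(1)}$. ∎
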